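\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}
\newcommand{\xast}{x^{\ast}}
\newcommand{\z}{z^{\delta}}
\newcommand{\xad}{x^{\delta}_{\alpha}}
\newcommand{\mad}{m^{\delta}_{\alpha}}
\newcommand{\af}{A_{\varphi}}
\newcommand{\expect}{\mathbb E}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\hs}[1]{\left\|#1\right\|_{\mathrm{HS}}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\tr}[1]{\operatorname{tr}\left[#1\right]}
\newcommand{\spc}{\operatorname{SPC}}
\newcommand{\ospc}{\overline{\operatorname{SPC}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\mathcal R}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{xmpl}{Example}

\title{Preconditioning the prior without a link condition}
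\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider linear inverse problems in Hilbert space with Gaussian
noise and Gaussian priors. Agapiou and Math\'e showed that a
data-dependent prior center removes the saturation of posterior
contraction rates if the forward operator is linked to, and commutes
with, the prior covariance. We treat an arbitrary bounded injective
operator and an arbitrary prior covariance. A center fitted by marginal
likelihood extends their bound to this setting for all smoothness
beyond that of the Cameron--Martin space, and for all smoothness if the
centered posterior is consistent. A second family of centers is order
optimal on all source sets, with explicit constants, among all
estimators which are stable under violations of the source condition.
We give a necessary and sufficient condition for this family to be
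minimax among all estimators. It holds under every two-sided link
condition, and also in cases where no link exists.
\end{abstract}
\maketitle

\section{Setup}\label{sec:setup}

Let $T\colon X\to Y$ be a bounded injective linear operator between
real, separable, infinite-dimensional Hilbert spaces. We observe
\begin{equation}\label{eq:model}
\z=Tx+\delta\xi ,
\end{equation}
where $\xi$ is Gaussian white noise and $\delta>0$ is known. Colored
noise leads to this model after pre-whitening. The prior for $x$ is
$\mathcal N(m,\frac{\delta^2}{\alpha}C_0)$, with a positive definite
trace class operator $C_0$, a scaling parameter $\alpha>0$, and a
center $m$ which may depend on the data. No relation between $T$ and
$C_0$ is assumed.

\subsection*{Squared posterior contraction}
If $\xast$ generates the data, the quality of the posterior is measured
by the \emph{squared posterior contraction}
$\expect^{\xast}\expect^{\z}_{\alpha}\norm{\xast-x}^2$, an average over
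the posterior and then over the data. It equals the mean squared error
of the posterior mean plus the trace $\delta^2S(\alpha)$ of the
posterior covariance. For centered priors its decay \emph{saturates}:
beyond a certain smoothness of $\xast$, no choice of $\alpha$ gives the
minimax rate, see \cite{KVZ}.

Agapiou and Math\'e \cite{AM} remove the saturation under the
assumption $T^*T=\psi^2(C_0)$, for an index function $\psi$. They take
as center a spectral regularization of sufficient qualification. With
$f^2$ the inverse of $t\mapsto t\psi^2(t)$, their Theorem~1 bounds the
squared posterior contraction at $\xast=\varphi(C_0)u$,
$\norm u\le1$, by a multiple of $\varphi^2(f^2(\alpha_*))$, where
$\alpha_*$ solves
\begin{equation}\label{eq:AM}
\varphi^2(f^2(\alpha))=\delta^2S(\alpha).
\end{equation}
Optimality is discussed there for specific examples.

Later work relaxes the commutativity, mostly to a two-sided \emph{link
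condition}
\begin{equation}\label{eq:link}
\norm{\psi(C_0)x}\le\norm{Tx}\le M\norm{\psi(C_0)x},\qquad x\in X.
\end{equation}
Math\'e \cite{M19} treats centered priors under \eqref{eq:link} and
operator concavity assumptions, up to the smoothness $\sqrt t\psi(t)$,
and up to $t\psi^2(t)$ under a stronger link; see also \cite{ALS}. The
results for truncated priors in \cite{AM22} are free of saturation in
the commuting case, but cover a bounded range of smoothness otherwise.
Random series priors are nearly minimax for all Sobolev smoothness
under a power type link \cite{GVY}, or under conditions relating their
basis to the singular basis of $T$ \cite{Ray}. The approach of
\cite{KS} gives upper bounds through a modulus of continuity, and their
optimality has to be checked case by case. For an arbitrary matrix $T$
and \emph{one known} ellipsoid, a linear estimator designed for that
ellipsoid is near-optimal \cite{JN,PWX}. We know of no result that gives
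one family of posteriors, free of saturation and optimal on all source
sets, for arbitrary $T$ and $C_0$.

\subsection*{Paradigm}
Condition \eqref{eq:link} forces every eigenvector of $C_0$ into the
range of $T^*$. A mismatch of boundary conditions is enough to violate
it. We keep the idea of preconditioning from \cite{AM}, but replace
qualification by another property: the posterior mean is to be
\emph{unbiased on a leading eigenspace of $C_0$}. Any linear method
whose relative bias on such a space is at most $1/2$ can be made
unbiased there, at the price of a factor $2$. We apply this observation
twice.
\begin{itemize}
\item Applied to the centered posterior, it extends the bound
\eqref{eq:AM} to arbitrary pairs $T,C_0$, with $f^2$ replaced by a
function read off from the posterior covariance
(Theorem~\ref{thm:main}).
\item Applied to a linearization of an arbitrary competing estimator,
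it shows that one family of centers is order optimal on all source sets
among all stable estimators (Theorem~\ref{thm:opt}).
\end{itemize}
Theorem~\ref{thm:minimax} says exactly when the second family is
minimax among all estimators. For general $T$ the restriction to stable
estimators cannot be dropped (Proposition~\ref{prop:nostab}). As in
\cite{AM}, the parameter $\alpha$ is chosen a priori.

\subsection*{Outline}
Section~\ref{sec:pace} introduces the two centers.
Section~\ref{sec:main} contains the main results, and
Section~\ref{sec:examples} applies them to specific operators. The
proofs are collected in Section~\ref{sec:proofs}.

\section{Choosing the center}\label{sec:pace}

Let $c_1\ge c_2\ge\dots>0$ be the eigenvalues of $C_0$, with
orthonormal eigenbasis $(e_j)$. For $n\ge0$ let $P_n$ be the orthogonal
projection onto $X_n:=\operatorname{span}\{e_1,\dots,e_n\}$, and let
$Q_n:=I-P_n$. We write $\hs{\cdot}$ for the Hilbert--Schmidt norm. An
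\emph{index function} is a continuous non-decreasing function
$\varphi\colon(0,\infty)\to(0,\infty)$ with $\varphi(0+)=0$.

With $B:=TC_0^{1/2}$ we put
\[
G_\alpha:=C_0^{1/2}(\alpha I+B^*B)^{-1}C_0^{1/2},\qquad
K_\alpha:=G_\alpha T^*,\qquad E_\alpha:=I-K_\alpha T .
\]
The posterior for the center $m$ is Gaussian with covariance
$\delta^2G_\alpha$ and mean
\begin{equation}\label{eq:mean}
m+K_\alpha(\z-Tm)=K_\alpha\z+E_\alpha m,
\end{equation}
see \cite[Section~2]{AM}. We shall use the \emph{net posterior spread}
$S$ of \cite{AM} and the \emph{resolution} $\rho$,
\[
S(\alpha):=\tr{G_\alpha},\qquad \rho(\alpha):=\alpha\norm{G_\alpha}.
\]

\begin{lem}\label{lem:basic}\leavevmode
\begin{enumerate}
\item We have $E_\alpha C_0=\alpha G_\alpha$,
$K_\alpha K_\alpha^*\le G_\alpha$, and
$\|E_\alpha C_0^{1/2}\|^2\le\rho(\alpha)$.
\item The resolution is an index function, and
\begin{equation}\label{eq:rho}
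\rho(\alpha)=\sup_{0\ne x\in\range(C_0^{1/2})}
\frac{\alpha\norm x^2}{\norm{Tx}^2+\alpha\|C_0^{-1/2}x\|^2}.
\end{equation}
\item The function $S$ is a continuous decreasing bijection of
$(0,\infty)$, and
$S(\alpha)\le\alpha^{-1}\sum_j\min\{\rho(\alpha),c_j\}$.
\end{enumerate}
\end{lem}

Since $K_\alpha T$ is compact, $\norm{E_\alpha e_j}\to1$ as
$j\to\infty$. Hence the number $n(\alpha)$ below is finite.

\begin{Def}[fitted center]\label{def:fitted}
Let
\[
n(\alpha):=\max\{n\ge0:\ \norm{E_\alpha P_n}\le\tfrac12\},\qquad
\tau(\alpha):=c_{n(\alpha)+1}.
\]
The \emph{fitted center} $\mad$ maximizes the marginal likelihood of
$\z$ over $m\in X_{n(\alpha)}$. The resulting posterior mean is denoted
by $\xad$, and the squared posterior contraction by
$\spc(\xast;\alpha,\delta)$. For the center $m=0$ we write $\spc_0$.
\end{Def}

\begin{prop}\label{prop:identity}
Let $P=P_{n(\alpha)}$ and $Q=Q_{n(\alpha)}$. The fitted center is the
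unique solution of
\begin{equation}\label{eq:fixed}
m=P(K_\alpha\z+E_\alpha m),
\end{equation}
and
\begin{equation}\label{eq:identity}
\xad-\xast=(I-E_\alpha P)^{-1}
\bigl(\delta K_\alpha\xi-E_\alpha Q\xast\bigr).
\end{equation}
In particular, for every $\xast\in X$,
\[
\tfrac49\spc_0(Q\xast;\alpha,\delta)\le\spc(\xast;\alpha,\delta)
\le4\spc_0(Q\xast;\alpha,\delta).
\]
Moreover, $\tau(\alpha)<2\rho(\alpha)$.
\end{prop}

Thus fitting the center has the same effect as deleting the first
$n(\alpha)$ coefficients of the truth.

\begin{rem}
The right hand side of \eqref{eq:fixed} is a Bayes update followed by a
truncation. On $X_{n(\alpha)}$ it is a contraction with constant $1/2$,
so $\mad$ can be computed by iteration, without a singular system of
$T$. Fitting a finite-dimensional mean in this way is classical in
kriging and spline smoothing \cite{Wahba}. Unpenalized subspaces are
used in Tikhonov regularization \cite{MRS}, and unpenalized leading
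eigenfunctions in kernel regression \cite{TA}. Our contribution is the
choice of $n(\alpha)$ and the resulting analysis.
\end{rem}

\begin{xmpl}[commuting operators]\label{xmpl:commuting}
If $T^*T=\psi^2(C_0)$, then $E_\alpha$ has the eigenvalues
$\alpha/(\alpha+c_j\psi^2(c_j))$. Hence $\norm{E_\alpha}\le1$, the
number $n(\alpha)$ counts the $j$ with $c_j\psi^2(c_j)\ge\alpha$, and
$\tau(\alpha)<f^2(\alpha)$. Solving \eqref{eq:fixed} coordinatewise
shows that $\mad$ is the spectral cut-off center of \cite{AM}.
\end{xmpl}

The second center achieves unbiasedness on $X_n$ with the least
variance, subject to a bound on the influence of the remaining
coefficients.

\begin{Def}[minimum variance center]\label{def:opt}
Fix $\gamma\ge1$ and let $\kappa:=4\pi\gamma$. A bounded linear map
$R\colon Y\to X_n$ is \emph{$n$-admissible} if
\[
RTP_n=P_n\qquad\text{and}\qquad\norm{RTQ_n}\le\kappa .
\]
Let $R_n$ be the $n$-admissible map of least Hilbert--Schmidt norm, and
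let
\[
W_n:=\hs{R_n}^2,\qquad
\bar n(\alpha):=\max\{n\ge0:\ W_n\le S(\alpha)\}.
\]
With $\bar x:=R_{\bar n(\alpha)}\z$, the \emph{minimum variance center}
is
\[
\bar m^\delta_\alpha:=\bar x-\alpha^{-1}C_0T^*(\z-T\bar x).
\]
The resulting squared posterior contraction is denoted by
$\ospc(\xast;\alpha,\delta)$.
\end{Def}

The second term in $\bar m^\delta_\alpha$ is chosen to offset the Bayes
update, as the next lemma shows.

\begin{lem}\label{lem:opt}
The maps $R_n$ exist and are unique, and $0=W_0\le W_1\le\dots$ tends
to infinity. The posterior mean for the center $\bar m^\delta_\alpha$
is $\bar x$. With $n=\bar n(\alpha)$ we have
\[
\norm{Q_n\xast}^2+\delta^2W_n\le\ospc(\xast;\alpha,\delta)
\le(1+\kappa^2)\norm{Q_n\xast}^2+2\delta^2S(\alpha).
\]
\end{lem}

Both centers are linear in the data, and neither uses the smoothness of
$\xast$.

\section{Concepts and main results}\label{sec:main}

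\subsection{Source sets and stable estimators}
As in \cite{AM}, smoothness is measured by the \emph{source sets}
\[
\af:=\{\varphi(C_0)u:\ \norm u\le1\},
\]
where $\varphi$ is an index function. Every element of $X$ belongs to
one of them \cite{MH}. We write $\varphi_0\prec\varphi$ if
$\varphi/\varphi_0$ is non-decreasing. An \emph{estimator} is any
measurable $X$-valued function $\hat x$ of the data, and the
\emph{minimax error} is
\[
r(\varphi,\delta):=\inf_{\hat x}\sup_{x\in\af}
\bigl(\expect^x\norm{\hat x-x}^2\bigr)^{1/2}.
\]

\begin{Def}[stable minimax error]
For $\gamma\ge1$ let $r_\gamma(\varphi,\delta)$ be the infimum of all
$\varepsilon>0$ for which some estimator satisfies
\begin{equation}\label{eq:stable}
\bigl(\expect^x\norm{\hat x-x}^2\bigr)^{1/2}
\le\varepsilon+\gamma\dist(x,\af)\qquad\text{for all }x\in X.
\end{equation}
\end{Def}

The estimator in \eqref{eq:stable} may be nonlinear, and it may depend
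on $\varphi$ and $\delta$. Clearly $r\le r_\gamma$.

\begin{rem}\label{rem:stable}
A linear estimator $R\z$ with error $\varepsilon$ on $\af$ satisfies
\eqref{eq:stable} whenever $\gamma\ge\norm{I-RT}$. Such a bound on the
residual is the first requirement on a regularization in
\cite[Definition~1]{AM}. By the uniform boundedness principle it holds,
with one $\gamma$ for all small $\delta$, for every family of linear
estimators which is mean square consistent at each $x\in X$.
Requirements like \eqref{eq:stable} are known as instance optimality
\cite{CDD}. In deterministic settings, stable reconstructions which are
exact on a subspace are studied in \cite{AHP,BCD}.
\end{rem}

\subsection{Bounding the bias}
Let $b_{\xast}(\alpha):=\|\xast-\expect^{\xast}\xad\|$ be the bias for
the fitted center.

\begin{prop}\label{prop:bias}
Let $\xast\in\af$ and $\alpha>0$.
\begin{enumerate}
\item If $\sqrt t\prec\varphi$, then
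$b_{\xast}(\alpha)\le\sqrt2\,\varphi(2\rho(\alpha))$.
\item For every $\varphi$ we have
$b_{\xast}(\alpha)\le2\norm{E_\alpha}\varphi(\tau(\alpha))$.
\item Let an index function $\varphi_0$ and $t>0$ satisfy
$\norm{E_\alpha\varphi_0(C_0)}\le\frac12\varphi_0(t)$. If
$\varphi/\varphi_0$ is non-decreasing on $(0,t]$, then
$b_{\xast}(\alpha)\le\varphi(t)$.
\end{enumerate}
\end{prop}

The norm in item (3) is the worst bias of the \emph{centered} posterior
on $A_{\varphi_0}$. So a bound for the centered prior at one smoothness
extends, after preconditioning, to every higher smoothness. The factor
$\norm{E_\alpha}$ in item (2) is controlled as follows.

\begin{prop}\label{prop:E}\leavevmode
\begin{enumerate}
\item The following are equivalent as $\alpha\to0$:
\textup{(a)} $\limsup\norm{E_\alpha}<\infty$;
\textup{(b)} the bias $\norm{E_\alpha\xast}$ of the centered posterior
tends to zero for every $\xast\in X$;
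\textup{(c)} $b_{\xast}(\alpha)\to0$ for every $\xast\in X$.
\item For $t>0$ and $k:=\#\{j:\ c_j>t\}$ we have
\[
\norm{E_\alpha}\le1+\rho(\alpha)/t
+\sqrt{\rho(\alpha)/\alpha}\,\norm{TQ_k}.
\]
\item Under \eqref{eq:link} we have $\rho(\alpha)\le f^2(\alpha)$ and
$\norm{E_\alpha}\le2+M$.
\end{enumerate}
\end{prop}

\subsection{Bounding the squared posterior contraction}
By \eqref{eq:identity} and Lemma~\ref{lem:basic}(1), the variance of
$\xad$ is at most $4\delta^2S(\alpha)$. Therefore
\begin{equation}\label{eq:spc}
\spc(\xast;\alpha,\delta)\le b^2_{\xast}(\alpha)+5\delta^2S(\alpha),
\end{equation}
and we obtain the first main result.

\begin{thm}\label{thm:main}
Let $T$ be bounded and injective, let $C_0$ be positive definite and of
trace class, and let $\varphi$ be an index function. For each
$\delta>0$ the equation
\begin{equation}\label{eq:balance}
\varphi^2(2\rho(\alpha))=\delta^2S(\alpha)
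\end{equation}
has a unique solution $\alpha_*$, and $\alpha_*\to0$ as $\delta\to0$.
With the fitted center,
\[
\sup_{\xast\in\af}\spc(\xast;\alpha_*,\delta)
\le L\,\varphi^2(2\rho(\alpha_*)),
\]
where $L=7$ if $\sqrt t\prec\varphi$, and
$L=5+4\norm{E_{\alpha_*}}^2$ for arbitrary $\varphi$. With the latter
constant, $2\rho$ may be replaced throughout by any index function
$h\ge\tau$.
\end{thm}

\begin{rem}
In Example~\ref{xmpl:commuting} we may take $h=f^2$ and $L=9$, which
gives the bound of \cite[Theorem~1]{AM}. Under \eqref{eq:link} we may
take $h=2f^2$ and $L=5+4(2+M)^2$ for every $\varphi$, with no operator
concavity and no upper limit on the smoothness. In general,
Proposition~\ref{prop:E}(1) shows that the bound
$\mathcal O(\varphi^2(2\rho(\alpha_*)))$ holds for all index functions
if and only if the bias of the centered posterior tends to zero at
every $\xast$. For $\sqrt t\prec\varphi$ not even this is needed.
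\end{rem}

\subsection{Optimality}
The minimum variance center needs no condition at any smoothness, and
its rate has a matching lower bound. Let
\[
w^2(\varphi,\delta):=
\min_{n\ge0}\bigl\{\varphi^2(c_{n+1})+\delta^2W_n\bigr\}.
\]

\begin{thm}\label{thm:opt}
Let $T$ and $C_0$ be as in Theorem~\ref{thm:main}, and let $\gamma\ge1$
and $\delta>0$.
\begin{enumerate}
\item Given $\varepsilon>0$, let $\alpha$ solve
$\delta^2S(\alpha)=\varepsilon^2$. Then, simultaneously for all index
functions $\varphi$ with $w(\varphi,\delta)\le\varepsilon$,
\[
\ospc(\xast;\alpha,\delta)^{1/2}
\le13\gamma\bigl(\varepsilon+\dist(\xast,\af)\bigr),\qquad\xast\in X.
\]
\item For every index function,
$w(\varphi,\delta)\le4\pi\,r_\gamma(\varphi,\delta)$.
\end{enumerate}
Consequently, for every index function $\varphi$,
\begin{equation}\label{eq:sandwich}
w(\varphi,\delta)\le\inf_{\alpha>0}\sup_{\xast\in\af}
\ospc(\xast;\alpha,\delta)^{1/2}
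\le13\gamma\,w(\varphi,\delta)\le164\gamma\,r_\gamma(\varphi,\delta).
\end{equation}
\end{thm}

So the user only chooses a target accuracy $\varepsilon$. The resulting
posterior reaches it, up to a constant, on \emph{every} source set on
which some stable estimator reaches $\varepsilon/(4\pi)$. The posterior
is itself stable, with constant $13\gamma$ in place of $\gamma$. If
$r_\gamma$ is replaced by $r$, then no method has this property for all
$T$.

\begin{prop}\label{prop:nostab}
Let $c_1>c_2$ and $0<\eta<1$. There are a bounded injective $T$, a
noise level $\delta$, and index functions $\varphi,\tilde\varphi$ with
$r(\varphi,\delta),r(\tilde\varphi,\delta)\le2\eta$, such that every
estimator has root mean squared error at least $1/4$ at some point of
$\af\cup A_{\tilde\varphi}$.
\end{prop}

It remains to decide when $w$ is of the order of $r$. Let $v_0:=0$ and
\[
v_n:=\tr{(P_nT^*T|_{X_n})^{-1}},\qquad n\ge1,
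\]
so that $\delta^2v_n$ is the variance of least squares on $X_n$.

\begin{lem}\label{lem:lower}
For every $\varphi$ and $\delta$,
\[
r^2(\varphi,\delta)\ge
\frac17\sup_{n\ge1}\min\{\varphi^2(c_n),\delta^2v_n\}
\ge\frac1{14}\min_{n\ge0}\{\varphi^2(c_{n+1})+\delta^2v_n\}.
\]
The sequence $(v_n)$ is non-decreasing, and
$v_n\ge\sum_{j\le n}\norm{Te_j}^{-2}$. If $T$ is compact with singular
numbers $s_j(T)$, then also $v_n\ge\sum_{j\le n}s_j(T)^{-2}$.
\end{lem}

This is the hyperrectangle bound of \cite{DLM}, which was applied to
source sets in the commuting case in \cite{DM}.

\begin{thm}\label{thm:minimax}
The following are equivalent.
\begin{enumerate}
\item There is a constant $L$ such that, for all index functions
$\varphi$ and all $\delta>0$,
\[
\inf_{\alpha>0}\sup_{\xast\in\af}\ospc(\xast;\alpha,\delta)
\le L\,r^2(\varphi,\delta).
\]
\item There is $\Lambda\ge1$ such that $W_n\le\Lambda v_n$ whenever
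$c_n>c_{n+1}$.
\end{enumerate}
Given \textup{(2)}, one can take $L=14\Lambda(13\gamma)^2$. The link
condition \eqref{eq:link}, with any index function $\psi$, implies
\textup{(2)} with $\Lambda=M^2$.
\end{thm}

\section{Examples and discussion}\label{sec:examples}

We do not claim that the minimax rates below are new. The point is that
they are attained with one fixed prior covariance and without an upper
limit on the smoothness. Except in \S~\ref{sec:heat} we take
$c_j=j^{-2s}$ with $s>1/2$, and we write
$\norm x_\beta^2:=\sum_jj^{2\beta}\scalar x{e_j}^2$. The Sobolev ball
$S^\beta=\{\norm x_\beta\le1\}$ is the source set for
$\varphi(t)=t^{\beta/(2s)}$. The analytic class $\mathcal A^\beta$ is
the source set for $\varphi(t)=\exp(-\beta t^{-1/(2s)})$. The symbols
$\lesssim$ and $\asymp$ hide constants which depend only on the
operators and the smoothness parameters.

\subsection{Moderately ill-posed operators}
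\begin{prop}\label{prop:moderate}
Let $T$ be compact with $s_j(T)\lesssim j^{-p}$, $p>0$. With a suitable
$\alpha=\alpha(\delta,\beta)$, the fitted center gives the minimax rate
$\delta^{4\beta/(1+2\beta+2p)}$ on $S^\beta$ in the following cases.
\begin{enumerate}
\item For all $\beta\ge\beta_0$, if the centered prior, suitably
scaled, gives this rate for one value $\beta_0>0$. In this case the
minimax rate $\delta^2\log^{1+2p}(1/\delta)$ is also attained on every
$\mathcal A^\beta$.
\item For all $\beta\ge s$, if
\begin{equation}\label{eq:GN}
\norm x\lesssim N^p\norm{Tx}+N^{-s}\norm x_s,\qquad
N\ge2,\ x\in\range(C_0^{1/2}).
\end{equation}
\item For all $\beta>0$, if \eqref{eq:GN} holds and
$\norm{TQ_k}\lesssim k^{-p}$.
\end{enumerate}
\end{prop}

\begin{xmpl}[numerical differentiation]\label{xmpl:volterra}
Let $Tx(t)=\int_0^tx$ on $L^2(0,1)$, and let $e_1=1$,
$e_{j+1}=\sqrt2\cos(j\pi t)$. Functions in $\range(T^*)$ vanish at
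$t=1$, so $e_1\notin\range(T^*)$ and \eqref{eq:link} fails for every
$\psi$. Still, item (3) applies with $p=1$. Indeed, the functions
$Te_{j+1}$ are orthogonal with norms $1/(j\pi)$, which gives
$s_{k+1}(T)\le\norm{TQ_k}=1/(k\pi)$.

To see \eqref{eq:GN}, let $x_N(t)$ be the mean of $x$ over
$[t,t+1/N]$ for $t\le1/2$, and over $[t-1/N,t]$ otherwise. Then
$\norm{x_N}\lesssim N\norm{Tx}$. By Parseval's identity, a shift by $u$
changes the even $2$-periodic extension of $x$ by
$\lesssim|u|^{1/2}\norm x_{1/2}$ in $L^2(0,2)$. Hence
\[
\norm{x-x_N}\lesssim N^{-1/2}\norm x_{1/2}
\le\norm x^{1-1/(2s)}\bigl(N^{-s}\norm x_s\bigr)^{1/(2s)},
\]
and Young's inequality gives \eqref{eq:GN}.
\end{xmpl}

\subsection{A degenerate non-compact operator}
Let $Tx(t)=t^\nu x(t)$ on $L^2(0,1)$ with $\nu>1/2$, and let $(e_j)$ be
the Haar basis in its usual order. Again $e_1\notin\range(T^*)$, so
there is no link.

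\begin{prop}\label{prop:degenerate}
If $\kappa^2\ge2\nu+1$, then $W_n\le v_n\asymp n^{2\nu}$. Hence the
minimum variance center gives the minimax rate on every source set. On
$S^\beta$ this rate is $\delta^{2\beta/(\beta+\nu)}$.
\end{prop}

\subsection{A severely ill-posed operator with rough coefficients}
\label{sec:heat}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let
$D=-\operatorname{div}(\sigma\nabla)$ with a measurable coefficient
$1/\bar\sigma\le\sigma\le\bar\sigma$, and let $T=e^{-D}$ on
$L^2(\Omega)$. We take $C_0=(-\Delta)^{-s}$ with $s>\max\{1,d/2\}$.
Both operators carry Dirichlet conditions. A link would force the
eigenfunctions of the Laplacian into the domain of $D$, which in
general fails for discontinuous $\sigma$.

\begin{prop}\label{prop:heat}
The fitted center with $\alpha=\delta$ gives the minimax rate
$\log^{-\beta}(1/\delta)$ on $\{\|(-\Delta)^{\beta/2}x\|\le1\}$,
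simultaneously for all $\beta\ge s$.
\end{prop}

\subsection{A severely ill-posed operator under analytic smoothness}
Theorem~\ref{thm:opt} can improve on \eqref{eq:AM} even for commuting
operators. Let $T^*Te_j=e^{-2qj}e_j$ and $\xast\in\mathcal A^\beta$, as
in \cite[\S~4.5]{AM}. For $\alpha=N^{-2s}e^{-2qN}$ we have
$\varphi(f^2(\alpha))=e^{-\beta N}$ and
\[
S(\alpha)\asymp\sum_{j\le N}e^{2qj}+\frac1\alpha\sum_{j>N}j^{-2s}
\asymp Ne^{2qN}.
\]
Thus \eqref{eq:AM} yields
$(\delta^2\log(1/\delta))^{\beta/(\beta+q)}$; the logarithm is not
recorded in \cite[Proposition~4.8]{AM}. On the other hand
$W_n\le v_n\asymp e^{2qn}$. So the minimum variance center gives the
minimax rate $\delta^{2\beta/(\beta+q)}$, and by
Theorem~\ref{thm:minimax} it does so under the corresponding two-sided
link as well.

\subsection{Summary and discussion}
Table~\ref{tab:summary} lists what has been shown in each situation.

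\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
condition on $T,C_0$ & center & smoothness & result\\\hline\hline
none & fitted & $\sqrt t\prec\varphi$ & bound from \eqref{eq:balance}\\
$\limsup\norm{E_\alpha}<\infty$ & fitted & any
 & bound from \eqref{eq:balance}\\
none & min.\ variance & any & optimal among stable methods\\
$W_n\lesssim v_n$ & min.\ variance & any & minimax\\\hline
\end{tabular}
\medskip
\caption{Outline of the results.}\label{tab:summary}
\end{table}

The fitted center is obtained by repeating the Bayes update. The
minimum variance center requires the solution of a convex program,
which does not involve the data. We have not addressed data-driven
choices of $\alpha$, or the coverage of credible sets.

\section{Proofs and auxiliary results}\label{sec:proofs}

We drop the index $\alpha$ from $G_\alpha$, $K_\alpha$, $E_\alpha$ when
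it is fixed, and we write $H:=B^*B$.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We have
\[
EC_0^{1/2}=C_0^{1/2}\bigl(I-(\alpha I+H)^{-1}H\bigr)
=\alpha C_0^{1/2}(\alpha I+H)^{-1}.
\]
This gives $EC_0=\alpha G$ and
$EC_0E^*=\alpha^2C_0^{1/2}(\alpha I+H)^{-2}C_0^{1/2}\le\alpha G$.
Likewise $KK^*=C_0^{1/2}(\alpha I+H)^{-2}HC_0^{1/2}\le G$. This proves
(1).

Next,
\[
\norm G=\|C_0^{1/2}(\alpha I+H)^{-1/2}\|^2
=\sup_{u\ne0}\frac{\|C_0^{1/2}u\|^2}{\norm{Bu}^2+\alpha\norm u^2},
\]
which is \eqref{eq:rho}. So $\rho$ is positive and non-decreasing. It
is continuous because the resolvent is. As $H$ is injective,
$\alpha(\alpha I+H)^{-1}\to0$ strongly for $\alpha\to0$. Since
$C_0^{1/2}$ is compact, $\rho(\alpha)\to0$.

Expanding the trace in an eigenbasis of $H$ shows that $S$ is
continuous and strictly decreasing. From $0\le H\le\norm T^2C_0$ we get
\[
\sum_j\frac{c_j}{\alpha+\norm T^2c_j}\le S(\alpha)
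\le\frac{\tr{C_0}}\alpha,
\]
so $S$ is onto. Finally, $\alpha G\le C_0$ shows that the $j$th
eigenvalue of $\alpha G$ is at most $\min\{\rho(\alpha),c_j\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Let $V:=\alpha I+BB^*$, so that $K=C_0T^*V^{-1}$. For a fixed center
$m$, the marginal law of $\z$ is Gaussian with mean $Tm$ and covariance
$\frac{\delta^2}\alpha V$. Its log-likelihood relative to $m=0$ is
\[
\frac\alpha{\delta^2}\Bigl(\scalar{\z}{V^{-1}Tm}
-\tfrac12\scalar{Tm}{V^{-1}Tm}\Bigr).
\]
This quadratic function is strictly concave on $X_{n(\alpha)}$, since
$T$ is injective. Its maximizer is characterized by
$PT^*V^{-1}(\z-Tm)=0$. As $C_0$ is injective and commutes with $P$,
this is equivalent to $PK(\z-Tm)=0$, and hence to \eqref{eq:fixed}.

Thus $\mad=P\xad$, and \eqref{eq:mean} gives $(I-EP)\xad=K\z$. Since
$K\z=\xast-E\xast+\delta K\xi$, we find
\[
(I-EP)(\xad-\xast)=\delta K\xi-EQ\xast .
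\]
From $\norm{EP}\le1/2$ we get \eqref{eq:identity}, and
\begin{equation}\label{eq:neumann}
\tfrac23\norm y\le\norm{(I-EP)^{-1}y}\le2\norm y,\qquad y\in X.
\end{equation}
Now $\delta K\xi-EQ\xast$ is the error of the centered posterior mean
at the truth $Q\xast$, and the two posteriors have the same covariance.
This gives the comparison with $\spc_0$. Finally, for $k=n(\alpha)+1$,
\[
\tfrac12<\norm{EP_k}\le\norm{EC_0}/c_k=\rho(\alpha)/\tau(\alpha).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
We have $R_0=0$. Let $n\ge1$. Since $T$ is injective, $\range(T^*)$ is
dense. Choose $y_j$ with $\norm{T^*y_j-e_j}\le1/(2n)$, and put
$R:=\sum_{j\le n}\scalar\cdot{y_j}e_j$. Then $\norm{RT-P_n}\le1/2$. So
$J:=RT|_{X_n}$ is invertible with $\norm{J^{-1}}\le2$, and $J^{-1}R$ is
$n$-admissible. The $n$-admissible maps therefore form a non-empty
closed convex set of Hilbert--Schmidt operators, which has a unique
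element of least norm.

From $P_nR_{n+1}Te_{n+1}=0$ we get
$P_nR_{n+1}TQ_n=P_nR_{n+1}TQ_{n+1}$. Hence $P_nR_{n+1}$ is
$n$-admissible, and $W_n\le W_{n+1}$. Also
$n=\hs{R_nTP_n}^2\le\norm T^2W_n$.

By Lemma~\ref{lem:basic} we have $\alpha^{-1}EC_0T^*=K$. So the
posterior mean is
\[
K\z+E\bar x-K(\z-T\bar x)=\bar x .
\]
With $n=\bar n(\alpha)$, its bias is the norm of
$(I-R_nT)\xast=Q_n\xast-R_nTQ_n\xast$. The two terms are orthogonal,
and the second has norm at most $\kappa\norm{Q_n\xast}$. The variance
is $\delta^2W_n\le\delta^2S(\alpha)$. Adding the posterior spread gives
the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By \eqref{eq:identity} and \eqref{eq:neumann},
$b_{\xast}(\alpha)\le2\norm{EQ\varphi(C_0)}$. Item (2) follows from
$\norm{Q\varphi(C_0)}=\varphi(\tau(\alpha))$. For any index function
$\varphi_0$ we also have
\begin{equation}\label{eq:factor}
\norm{EQ\varphi(C_0)}\le\norm{E\varphi_0(C_0)}
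\sup_{0<u\le\tau(\alpha)}\frac{\varphi(u)}{\varphi_0(u)}.
\end{equation}
For (1) take $\varphi_0(u)=\sqrt u$, and use
$\|EC_0^{1/2}\|\le\sqrt{\rho(\alpha)}$ and
$\tau(\alpha)<2\rho(\alpha)$. In (3), every $k$ with $c_k\ge t$
satisfies
$\norm{EP_k}\le\norm{E\varphi_0(C_0)}/\varphi_0(c_k)\le1/2$. Hence
$\tau(\alpha)<t$, and the right hand side of \eqref{eq:factor} is at
most $\varphi(t)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:E}]
(1) Assume (a). We have $\norm{E_\alpha C_0}=\rho(\alpha)\to0$, and
$\range(C_0)$ is dense, so (b) holds. Also $\tau(\alpha)\to0$, so
$n(\alpha)\to\infty$ and
$b_{\xast}(\alpha)\le2\norm{E_\alpha}\|Q_{n(\alpha)}\xast\|\to0$. This
is (c). The uniform boundedness principle, applied along sequences
$\alpha_k\to0$, shows that (b) implies (a). If (c) holds, then
$E_\alpha Q_{n(\alpha)}\to0$ strongly by \eqref{eq:neumann}. The same
principle and $\|E_\alpha P_{n(\alpha)}\|\le1/2$ give (a).

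(2) By Lemma~\ref{lem:basic}, $\norm{EP_k}\le\rho(\alpha)/t$ and
$\norm K^2\le\rho(\alpha)/\alpha$. Now use $E=EP_k+Q_k-KTQ_k$.

(3) Let $t=f^2(\alpha)$, so that $\psi^2(t)=\alpha/t$. Considering
$c_j\ge t$ and $c_j<t$ separately, we see that
$\psi^2(c_j)+\alpha/c_j\ge\alpha/t$ for all $j$. By \eqref{eq:link} and
\eqref{eq:rho}, $\rho(\alpha)\le t$. With $k$ as in (2) we have
$\norm{TQ_k}\le M\psi(t)=M\sqrt{\alpha/t}$, and so
$\norm E\le2+M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any index function $h$, the function
$\alpha\mapsto\varphi^2(h(\alpha))/S(\alpha)$ is a continuous
increasing bijection of $(0,\infty)$, by Lemma~\ref{lem:basic}. This
gives the assertions on $\alpha_*$. The bounds follow by inserting
items (1) and (2) of Proposition~\ref{prop:bias} into \eqref{eq:spc},
since $2\rho$ is an index function with $2\rho\ge\tau$.
\end{proof}

For Theorem~\ref{thm:opt} we first replace an arbitrary stable
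estimator by a linear one. The argument is the one behind the van Trees
inequality, see \cite{GL}; duality between estimators and prior
covariances is used in a similar way in \cite{JN,PWX}. We need the
minimax theorem of \cite{Fan} in the following form. Let $\mathcal K$
be a compact convex subset of a Hausdorff topological vector space, and
let $\mathcal S$ be a convex set. If
$\Phi\colon\mathcal K\times\mathcal S\to\mathbb R$ is convex and lower
semicontinuous in the first variable and concave in the second, then
$\min_{\mathcal K}\sup_{\mathcal S}\Phi
=\sup_{\mathcal S}\min_{\mathcal K}\Phi$.

\begin{lem}\label{lem:linear}
If some estimator satisfies \eqref{eq:stable}, then there is a
Hilbert--Schmidt operator $R\colon Y\to X$ such that $F:=I-RT$
satisfies
\begin{equation}\label{eq:linear}
\delta^2\hs R^2+\frac1{\pi^2}\norm{F\varphi(C_0)}^2
+\frac{\varepsilon^2}{\pi^2\gamma^2}\norm F^2\le4\varepsilon^2 .
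\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal S$ be the convex set of pairs
$\Sigma=(\Sigma_1,\Sigma_2)$ of non-negative finite rank operators on
$X$, each of trace at most one. With $F=I-RT$ put
\[
\Phi(R,\Sigma):=\delta^2\hs R^2
+\frac1{\pi^2}\tr{F\varphi(C_0)\Sigma_1\varphi(C_0)F^*}
+\frac{\varepsilon^2}{\pi^2\gamma^2}\tr{F\Sigma_2F^*}.
\]
We first show that for each $\Sigma$ there is $R$ with
$\Phi(R,\Sigma)\le4\varepsilon^2$.

Write $\Sigma_1=\sum_i u_i\otimes u_i$ and
$\Sigma_2=\sum_i u_i'\otimes u_i'$, each with a finite orthogonal
family. Let $a_1,\dots,a_l$ list the vectors $\varphi(C_0)u_i$ and
$(\varepsilon/\gamma)u_i'$. Let $\theta_1,\dots,\theta_l$ be
independent of each other and of $\xi$, with density
$g(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$. The score $\ell:=-g'/g$
has mean zero and variance $\pi^2$. We generate the data from
$x=\sum_i\theta_ia_i$ and put $Z:=\hat x-x$. By orthogonality, any
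combination of the $u_i$, or of the $u_i'$, with coefficients in
$[-1,1]$ has norm at most one. Hence
$\dist(x,\af)\le\varepsilon/\gamma$, and \eqref{eq:stable} gives
$\expect\norm Z^2\le4\varepsilon^2$. Here $\expect$ is taken over
$\theta$ and $\xi$. Define
\[
Ry:=\delta^{-1}\expect\bigl[\scalar\xi yZ\bigr]
=\delta^{-1}\expect\bigl[\scalar\xi y\hat x\bigr],\qquad y\in Y.
\]

Let $\mu(x):=\expect^x\hat x=\expect^0[L_x\hat x]$, where
\[
L_x=\exp\bigl(\delta^{-2}\scalar\z{Tx}
-\tfrac12\delta^{-2}\norm{Tx}^2\bigr)
\]
is the likelihood ratio. By \eqref{eq:stable} we have
$\expect^0\norm{\hat x}^2<\infty$. The map $x\mapsto L_x$ is
continuously differentiable into $L^2$ of the law of the data at $x=0$.
So $\mu$ is continuously differentiable, with
$\mu'(x)a=\delta^{-1}\expect^x[\scalar\xi{Ta}\hat x]$. Averaging over
$\theta$ gives $\expect[\mu'(x)a]=RTa$. Since $g(\pm1)=0$, integration
by parts in $\theta_i$ yields
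\[
\expect[\ell(\theta_i)Z]=\expect\bigl[\ell(\theta_i)(\mu(x)-x)\bigr]
=\expect[\mu'(x)a_i-a_i]=-Fa_i .
\]
Let $(y_k)$ be an orthonormal basis of $Y$. The random variables
$\scalar\xi{y_k}$ and $\ell(\theta_i)/\pi$ together form an orthonormal
system. Bessel's inequality, applied to each coordinate of $Z$, gives
\[
\Phi(R,\Sigma)=\delta^2\sum_k\norm{Ry_k}^2
+\frac1{\pi^2}\sum_i\norm{Fa_i}^2
\le\expect\norm Z^2\le4\varepsilon^2 .
\]

In particular $R$ lies in the weakly compact ball
$\mathcal K=\{\hs R\le2\varepsilon/\delta\}$. The function $\Phi$ is
affine in $\Sigma$. It is convex and norm continuous in $R$, hence
weakly lower semicontinuous. The minimax theorem provides one
$R\in\mathcal K$ with $\sup_\Sigma\Phi(R,\Sigma)\le4\varepsilon^2$.
This supremum is the left hand side of \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(1) Let $n$ attain the minimum defining $w(\varphi,\delta)$. Then
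$\delta^2W_n\le\varepsilon^2=\delta^2S(\alpha)$, so
$\bar n(\alpha)\ge n$. With $d:=\dist(\xast,\af)$ we get
\[
\|Q_{\bar n(\alpha)}\xast\|\le\varphi(c_{n+1})+d\le\varepsilon+d.
\]
Lemma~\ref{lem:opt} gives $\ospc\le(3+\kappa^2)(\varepsilon+d)^2$, and
$3+16\pi^2\gamma^2\le(13\gamma)^2$.

(2) Let $\varepsilon>r_\gamma(\varphi,\delta)$, and take $R$ and $F$
from Lemma~\ref{lem:linear}. Then $\norm F\le2\pi\gamma$. Put
$b:=\norm{F\varphi(C_0)}$. As $RT$ is compact, $F\ne0$. As
$\varphi(C_0)$ has dense range, $b>0$. Hence
\[
n:=\#\{j:\ \varphi(c_j)\ge2b\}
\]
is finite, and we have $\varphi(c_{n+1})<2b$ and $\norm{FP_n}\le1/2$.
Define
\[
R':=P_n(I-FP_n)^{-1}R .
\]
From $RT=(I-FP_n)-FQ_n$ we obtain
\[
R'T=P_n-P_n(I-FP_n)^{-1}FQ_n .
\]
So $R'TP_n=P_n$ and $\norm{R'TQ_n}\le2\norm F\le\kappa$. Thus $R'$ is
$n$-admissible, and $W_n\le\hs{R'}^2\le4\hs R^2$. By
\eqref{eq:linear},
\[
w^2(\varphi,\delta)\le4b^2+4\delta^2\hs R^2\le16\pi^2\varepsilon^2 .
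\]
Letting $\varepsilon$ decrease to $r_\gamma(\varphi,\delta)$ proves
(2).

The first inequality in \eqref{eq:sandwich} is the lower bound of
Lemma~\ref{lem:opt} at $\xast=\varphi(c_{n+1})e_{n+1}$, with
$n=\bar n(\alpha)$. The second is (1) with
$\varepsilon=w(\varphi,\delta)$. The third follows from (2) and
$52\pi<164$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nostab}]
Let $Y=X$, $\delta=\eta^2$, $v=e_1+\eta e_2$ and $u=\eta e_1-e_2$. Let
$T$ be the identity on $v^\perp$, and let $Tv=\delta v/\norm v$. Choose
index functions with
\[
\varphi(c_1)=\varphi(c_2)=\eta,\qquad
\tilde\varphi(c_1)=1,\quad\tilde\varphi(c_2)=\eta^2.
\]
The zero estimator has error $\eta$ on $\af$. At
$x\in A_{\tilde\varphi}$, the estimator $\eta^{-1}\scalar\z ue_1$ has
mean squared error
\[
\eta^{-2}\scalar x{e_2}^2+\eta^{-2}\delta^2\norm u^2+\norm{Q_1x}^2
\le\eta^2+2\eta^2+\eta^4\le4\eta^2 .
\]
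The points $e_1\in A_{\tilde\varphi}$ and $-\eta e_2\in\af$ differ by
$v$, and $\norm{Tv}=\delta$. So every test between them errs, at one of
the two points, with probability at least
$\mathbb P(\mathcal N(0,1)>1/2)>1/4$. Apply this to the test which
selects the point nearer to $\hat x$. At one of the points the mean
squared error is at least $\frac14(\norm v/2)^2\ge1/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Choose an orthonormal basis $u_1,\dots,u_n$ of $X_n$ for which the
$Tu_i$ are orthogonal, with norms $\sigma_1\ge\dots\ge\sigma_n>0$. Then
$v_n=\sum_i\sigma_i^{-2}$. Cauchy's interlacing theorem shows that
$v_n$ is non-decreasing, and for compact $T$ we have
$\sigma_i\le s_i(T)$. The inequality $(A^{-1})_{jj}\ge1/A_{jj}$ for
positive definite matrices gives
$v_n\ge\sum_{j\le n}\norm{Te_j}^{-2}$.

Let $\lambda:=\min\{1,\varphi(c_n)/(\delta\sqrt{v_n})\}$. The points
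$\lambda\delta\sum_i\pm\sigma_i^{-1}u_i$ lie in $X_n$ and have norm at
most $\varphi(c_n)$, so they lie in $\af$. Draw the signs independently
and uniformly. The $i$th sign enters the data only through one
$\mathcal N(\pm\lambda,1)$ variable, independent of the rest. Any guess
of this sign is therefore wrong with probability at least
$\mathbb P(\mathcal N(0,1)>1)>1/7$. A wrong sign of
$\scalar{\hat x}{u_i}$ contributes at least
$\lambda^2\delta^2\sigma_i^{-2}$ to the squared error. Hence
$r^2\ge\lambda^2\delta^2v_n/7$, which is the first inequality.

For the second, let $n$ be the largest index with
$\delta^2v_n\le\varphi^2(c_n)$, and $n=0$ if there is none. The terms
with indices $n$ and $n+1$ show that the supremum is at least
$\max\{\delta^2v_n,\varphi^2(c_{n+1})\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Assume (2). Since $v_n$ is non-decreasing, the least minimizer $n$ of
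$\varphi^2(c_{n+1})+\delta^2v_n$ is zero or satisfies $c_n>c_{n+1}$. So
Lemma~\ref{lem:lower} gives $w^2\le14\Lambda r^2$, and (1) follows from
\eqref{eq:sandwich}.

Assume (1), so that $w^2\le Lr^2$ by \eqref{eq:sandwich}. Fix $n$ with
$c_n>c_{n+1}$, and let $\delta=1$. For $N>1$ choose an index function
with $\varphi(c_n)=N$ and $\varphi(c_{n+1})=1/N$. The monotonicity of
$(W_k)$ gives $w^2\ge\min\{N^2,W_n\}$. The least squares map
$R:=(P_nT^*T|_{X_n})^{-1}P_nT^*$ satisfies $RTP_n=P_n$ and
$\hs R^2=v_n$. Hence $r^2\le v_n+\norm{I-RT}^2N^{-2}$. Letting
$N\to\infty$ we obtain $W_n\le Lv_n$.

Finally, assume \eqref{eq:link}. Then
$|\scalar x{e_j}|\le\norm{Tx}/\psi(c_j)$ for all $x$. By the Riesz
representation theorem there are $y_j\in Y$ with $T^*y_j=e_j$ and
$\norm{y_j}\le1/\psi(c_j)$. The map
$R=\sum_{j\le n}\scalar\cdot{y_j}e_j$ satisfies $RT=P_n$, so it is
$n$-admissible. Therefore
\[
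W_n\le\sum_{j\le n}\psi(c_j)^{-2}
\le M^2\sum_{j\le n}\norm{Te_j}^{-2}\le M^2v_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moderate}]
By Lemma~\ref{lem:lower} we have $v_n\gtrsim n^{1+2p}$, and the stated
rates are lower bounds. For the upper bound on $S^\beta$ it suffices to
find, for each large $N$, a parameter $\alpha_N$ with
\begin{equation}\label{eq:N}
\sup_{\xast\in S^\beta}b_{\xast}(\alpha_N)\lesssim N^{-\beta},\qquad
S(\alpha_N)\lesssim N^{1+2p}.
\end{equation}
We then use \eqref{eq:spc} with $N=\delta^{-2/(1+2\beta+2p)}$.

(1) Let $\varphi_0(t)=t^{\beta_0/(2s)}$. The hypothesis, at the noise
level $N^{-(1+2\beta_0+2p)/2}$, provides $\alpha_N$ with
\[
\norm{E_{\alpha_N}\varphi_0(C_0)}^2\le LN^{-2\beta_0},\qquad
S(\alpha_N)\le LN^{1+2p},
\]
for some constant $L$. Proposition~\ref{prop:bias}(3) with
$t=(4L)^{s/\beta_0}N^{-2s}$ gives \eqref{eq:N}. For $\mathcal A^\beta$
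the quotient $\varphi/\varphi_0$ is non-decreasing near zero. So the
same argument bounds the bias by $e^{-\beta'N}$ for some $\beta'>0$,
and we take $N=\log(1/\delta)/\beta'$.

(2) Let $\alpha_N=N^{-2(s+p)}$. By \eqref{eq:GN} and \eqref{eq:rho} we
have $\rho(\alpha_N)\lesssim N^{-2s}$. Lemma~\ref{lem:basic}(3) gives
$S(\alpha_N)\lesssim N^{2s+2p}N^{1-2s}$, and
Proposition~\ref{prop:bias}(1) gives the bias bound.

(3) Proposition~\ref{prop:E}(2) with $t=N^{-2s}$ shows that
$\norm{E_{\alpha_N}}\lesssim1$. Now apply
Proposition~\ref{prop:bias}(2) and $\tau<2\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degenerate}]
The space $X_n$ consists of the step functions on a partition
$0=t_0<\dots<t_n=1$ whose intervals have lengths between $1/(2n)$ and
$2/n$. Let $u_i$ be the normalized indicator of $[t_{i-1},t_i]$. Then
$\norm{Tu_i}^2$ is the mean of $t^{2\nu}$ over this interval, which is
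at least its mean over $[0,t_i]$. Hence
\[
\frac{t_i^{2\nu}}{2\nu+1}\le\norm{Tu_i}^2\le t_i^{2\nu}.
\]
The $Tu_i$ are orthogonal, so
$v_n=\sum_i\norm{Tu_i}^{-2}\asymp\sum_{i\le n}(n/i)^{2\nu}
\asymp n^{2\nu}$. The least squares map is
$R=\sum_i\norm{Tu_i}^{-2}\scalar\cdot{Tu_i}u_i$. As the supports are
disjoint,
\[
\norm{RT}=\max_i\frac{\norm{T^2u_i}}{\norm{Tu_i}^2}
\le\max_i\frac{t_i^\nu}{\norm{Tu_i}}\le\sqrt{2\nu+1}\le\kappa .
\]
Thus $R$ is $n$-admissible and $W_n\le v_n$.
Theorem~\ref{thm:minimax} applies. On $S^\beta$, Lemma~\ref{lem:lower}
and \eqref{eq:sandwich} show that the rate is
$\min_n\{(n+1)^{-2\beta}+\delta^2n^{2\nu}\}
\asymp\delta^{2\beta/(\beta+\nu)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heat}]
The class is $\af$ for $\varphi(t)=t^{\beta/(2s)}$, and
$\sqrt t\prec\varphi$. Let $x\in\range(C_0^{1/2})$ with $\norm x=1$,
and put $\lambda:=\|C_0^{-1/2}x\|^{2/s}$. Since $s\ge1$, we have
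$\norm{\nabla x}^2\le\lambda$, and so
$\|D^{1/2}x\|^2\le\bar\sigma\lambda$. Jensen's inequality for the
spectral measure of $D$ gives
$\norm{Tx}^2\ge e^{-2\bar\sigma\lambda}$. The quotient in
\eqref{eq:rho} is therefore at most $\sqrt\alpha$ if
$\lambda\le\log(1/\alpha)/(4\bar\sigma)$. It is always at most
$\lambda^{-s}$. Hence $\rho(\alpha)\lesssim\log^{-s}(1/\alpha)$ for
small $\alpha$. Proposition~\ref{prop:bias}(1) and \eqref{eq:spc} yield
\[
\spc(\xast;\delta,\delta)\lesssim
\log^{-\beta}(1/\delta)+\delta\tr{C_0}.
\]

For the lower bound let $\lambda_n\asymp n^{2/d}$ be the eigenvalues of
$-\Delta$. The min-max principle gives
$s_n(T)\le e^{-\lambda_n/\bar\sigma}$. For the least $n$ with
$\lambda_n\ge\bar\sigma\log(1/\delta)$ we have $\delta^2v_n\ge1$ and
$\varphi^2(c_n)=\lambda_n^{-\beta}\asymp\log^{-\beta}(1/\delta)$.
Lemma~\ref{lem:lower} completes the proof.
\end{proof}

\end{document}
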